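\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\ph}{\bm{\phi}}
\newcommand{\pht}{\widetilde{\bm{\phi}}}
\newcommand{\phh}{\widehat{\bm{\phi}}}
\newcommand{\bt}{\bm{\theta}}
\newcommand{\bd}{\bm{\delta}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\Id}{\mathbf{I}_N}
\newcommand{\Ot}{\widetilde{\mathcal{O}}}
\newcommand{\lv}{\underline{v}}
\newcommand{\ls}{\underline{\sigma}}
\newcommand{\la}{\underline{\alpha}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator*{\argmax}{arg\,max}

\begin{document}

\title{Learning to Seek, Revisited: A Short Regret Analysis\\
of Multi-Agent Online Source Seeking}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

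\begin{abstract}
This paper gives a short, self-contained regret analysis of the multi-agent source seeking algorithm of Du, Qian, Claudel and Sun. For $N$ sites, horizon $K$ and disturbance budget $B_K$, two guarantees have been stated for that algorithm: i) regret $\Ot(N^2\sqrt K+N^{5/2}B_K)$ under external disturbances; and ii) regret $\Ot(N^2B_K^{1/3}K^{2/3})$ under internal ones. The first is proved here, in a sharper form, from one error identity and two elementary lemmas. The second is false as stated: in a fixed two-site environment with $B_K=\mathcal O(\log K)$, the regret is at least $K/\mathrm{polylog}(K)$ for infinitely many $K$. The same lemmas recover the second rate in two ways: for the original algorithm when the transition matrices are monomial, and for all admissible dynamics when its filter is replaced by a bank of restarted filters.
\end{abstract}

\section{Introduction}

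In online source seeking, a team of agents tries to occupy the largest values of an unknown field while learning the field from noisy local measurements. Confidence bounds are a natural guide for such a search, both in static fields~\cite{rolf} and in fields with known linear dynamics~\cite{duTAC}. Their analysis has to answer two questions: i) how far the estimate at a site can be from the truth; and ii) how quickly the uncertainty at the visited sites shrinks.

Du, Qian, Claudel and Sun~\cite{du} study these questions when the field is also subject to non-stochastic disturbances. Their algorithm combines a discounted Kalman filter with a coordinate-wise confidence bound called D-UCB. Their Theorem~1 concerns external disturbances, which only corrupt what is measured. Its proof takes eight lemmas, three auxiliary norms and a quoted martingale inequality. Their Theorem~2 concerns internal disturbances, which enter the dynamics, and takes three more lemmas. The objective of this paper is to replace that analysis with a short one, and to determine what remains true of the second theorem.

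\subsection{Related Works}

The underlying tools come from linear bandits. The Gaussian mixture martingale and the log-determinant potential are the standard ones used in~\cite{abbasi}; both are reproved below. The weights for external disturbances, and the way they cap the effect of each corrupted measurement, are due to He, Zhou, Zhang and Gu~\cite{he}. Apart from~\cite{du}, theirs is the closest argument to our proof of Theorem~\ref{thm:I}, and we keep its outline. It treats one scalar observation of the played action per step, so it does not directly cover a team with arbitrary sensing areas.

For internal disturbances, \cite{du} follows the analysis of discounted least squares in~\cite{russac}. That line of analysis contains an invalid matrix inequality, as pointed out in~\cite{touati,zhao}, and the repaired proofs give the rate $B_K^{1/4}K^{3/4}$ after retuning. It is left open in~\cite{zhao} whether the loss is due to the analysis or to the algorithm. A streamlined analysis appears in~\cite{wang}, from which we take the observation that the ordinary martingale bound suffices for discounted weights. The rate $B_K^{1/3}K^{2/3}$ is known to survive when the actions lie along orthogonal directions~\cite{cheung}, and our monomial condition is the counterpart of that assumption. Our counterexample is related in spirit to the failure of linear UCB under small misspecification~\cite{lattimore}. We are not aware of an earlier one for the discounted algorithm.

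A last line of work sorts measurements into levels of uncertainty. The device is due to Auer~\cite{auer}, and its robustness to unknown misspecification is shown in~\cite{takemura}. Hu, Yao, Zhang and Zhou~\cite{hu} combine it with restarts to obtain the rate $B_K^{1/3}K^{2/3}$ for bandits with changing action sets. Theorem~\ref{thm:bank} adapts their idea to a team of agents.

\subsection{Statement of Contributions}

First, we prove Theorem~1 of~\cite{du}, for the same algorithm and the same environments, with an explicit and sharper bound. Two observations make the proof short. The Cauchy--Schwarz inequality applied to a single coordinate already produces the D-UCB width, so no polytope norms are needed. Moreover, the one scalar $\Tr(Y_k\Sigma_k)$ controls the regret of a step, the weight of its measurement and the growth of the determinant. No result of~\cite{du} or of the bandit literature is assumed.

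Second, we show that Theorem~2 of~\cite{du} is false in its stated generality (Theorem~\ref{thm:counter}). We prove its bound for the original algorithm under an extra condition on the dynamics (Theorem~\ref{thm:II}), and for a modified algorithm without that condition (Theorem~\ref{thm:bank}).

\section{Problem Statement}

\subsection{Unknown Environment with Non-Stochastic Disturbances}

The setting is that of~\cite{du}. There are $N$ sites, and the nominal state $\ph_k\in\mathbb R_+^N$ obeys $\ph_{k+1}=A_{k+1}\ph_k$ with known matrices $A_k$. Write $A[k:t]=A_k\cdots A_t$ and $P_k=A[k:1]$, with empty products equal to $\Id$.

\begin{assumption}\label{as:A}
There are $0<\la\le\bar\alpha$ such that $\la\Id\preceq A[k:t]^\top A[k:t]\preceq\bar\alpha\Id$ for all $k\ge t>0$.
\end{assumption}

Long products can neither decay nor explode, so $\la\le1\le\bar\alpha$, and the bounds hold for empty products too. The disturbed state $\pht_k\in\mathbb R_+^N$ starts at $\pht_0=\ph_0$ and follows one of the rules
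\[
\texttt{Type I:}\quad \pht_{k+1}=A_{k+1}\ph_k+\bd_k,
\qquad\qquad
\texttt{Type II:}\quad \pht_{k+1}=A_{k+1}\pht_k+\bd_k .
\]

\begin{assumption}\label{as:B}
For a positive nondecreasing sequence $\{B_K\}$, it holds that $\sum_{k=0}^K\|\bd_k\|\le B_K$ for all $K\ge0$.
\end{assumption}

\begin{assumption}[Type II only]\label{as:C}
It holds that $\|\pht_k\|\le\bar\phi$ for all $k\ge0$.
\end{assumption}

\subsection{Multi-Agent Source Seeking}

At step $k$, a team of $I\le N$ agents occupies a nonempty set $S_k$ of at most $I$ sites. Under Type~I the regret is
\[
r_k=\max_{1\le|S|\le I}\sum_{s\in S}\phi_k(s)-\sum_{s\in S_k}\phi_k(s),
\qquad R_K=\sum_{k=0}^Kr_k .
\]
Under Type~II, $\widetilde r_k$ and $\widetilde R_K$ are defined in the same way from $\pht_k$. Since states are nonnegative, we always have
\begin{equation}\label{eq:trivial}
r_k\le\sqrt{I\bar\alpha}\,\|\ph_0\|,\qquad \widetilde r_k\le\sqrt I\,\bar\phi .
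\end{equation}

Each agent measures the sites of a sensing area that contains its own position. The stacked measurement is $\mathbf z_k=H_k\pht_k+\mathbf n_k$, where the rows of $H_k$ are the unit vectors of the measured sites. The noise $\mathbf n_k\sim\mathcal N(0,V)$ is independent of everything preceding it, and $V$ is diagonal with entries in $[\lv,\bar v]$. As $\bar v$ is only an upper bound, we take $\bar v\ge1$; see Remark~\ref{rem:radius}. Put
\[
\mathbf y_k=H_k^\top V^{-1}\mathbf z_k,\qquad Y_k=H_k^\top V^{-1}H_k,\qquad G_k=P_k^\top Y_kP_k .
\]
The matrix $Y_k$ is diagonal, and
\begin{equation}\label{eq:Y}
Y_k(s,s)\ge1/\bar v\ \text{ for }s\in S_k,\qquad \|Y_k\|\le I/\lv,\qquad \|G_k\|\le\kappa:=\bar\alpha I/\lv .
\end{equation}

For a vector or matrix $X$ we write $\|X\|_M=\|M^{1/2}X\|$. The notation $\Ot$ hides powers of $\log K$, $\log N$ and $\log(1/\delta)$, where $\delta\in(0,1)$ is the failure probability. It also hides constants depending on the bounds for the dynamics, noise, state and initialization. It hides no power of $I$.

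\section{The Online Algorithm}

\subsection{Estimation of the Environment States with Disturbances}

The discounted Kalman filter of~\cite{du} starts from $\phh_0$, a matrix $\ls\Id\preceq\Sigma_0\preceq\bar\sigma\Id$, and $\Gamma_0=\Id$. Given weights $\lambda_k\ge0$ and $0=\omega_{-1}\le\omega_0\le\omega_1\le\cdots$, it computes
\begin{equation}\label{eq:filter}
\begin{aligned}
\Sigma_{k+1/2}&=(\Sigma_k^{-1}+\lambda_kY_k)^{-1},\\
\phh_{k+1/2}&=\phh_k+\lambda_k\Sigma_{k+1/2}(\mathbf y_k-Y_k\phh_k),\\
\Sigma_{k+1}&=A_{k+1}\big(\Sigma_{k+1/2}^{-1}+(\omega_k-\omega_{k-1})\Gamma_k^{-1}\big)^{-1}A_{k+1}^\top,\\
\phh_{k+1}&=\Sigma_{k+1}A_{k+1}^{-\top}\Sigma_{k+1/2}^{-1}\phh_{k+1/2},
\qquad \Gamma_{k+1}=A_{k+1}\Gamma_kA_{k+1}^\top .
\end{aligned}
\end{equation}
All we need from these recursions is the following identity, which compares the estimate with an arbitrary nominal trajectory $P_k\bt$.

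\begin{lemma}\label{lem:id}
Let $\Upsilon_k=\Sigma_0^{-1}+\omega_{k-1}\Id+\sum_{t<k}\lambda_tG_t$. Then $\Sigma_k=P_k\Upsilon_k^{-1}P_k^\top$, and for every $\bt\in\mathbb R^N$,
\begin{equation}\label{eq:id}
\phh_k-P_k\bt=P_k\Upsilon_k^{-1}\Big(\Sigma_0^{-1}(\phh_0-\bt)-\omega_{k-1}\bt+\bm\nu_k+\mathbf m_k(\bt)\Big),
\end{equation}
where the noise term and the misfit term are
\[
\bm\nu_k=\sum_{t<k}\lambda_tP_t^\top H_t^\top V^{-1}\mathbf n_t,
\qquad
\mathbf m_k(\bt)=\sum_{t<k}\lambda_tP_t^\top Y_t(\pht_t-P_t\bt).
\]
\end{lemma}
\begin{IEEEproof}
See Appendix I.
\end{IEEEproof}

\subsection{Multi-Agent Online Source Seeking via D-UCB}

Let $w_k(s)=\sqrt{\Sigma_k(s,s)}$ be the width at site $s$. The algorithm of~\cite{du}, with radii $\beta_k$, is as follows.

\medskip\noindent\textbf{Algorithm 1.} At step $k$, form the D-UCB $\mu_k(s)=\widehat\phi_k(s)+\beta_kw_k(s)$ and move the agents to
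\begin{equation}\label{eq:move}
S_k\in\argmax_{1\le|S|\le I}\ \sum_{s\in S}\mu_k(s).
\end{equation}
Then collect $\mathbf z_k$ and apply~\eqref{eq:filter}.

\section{Regret Analysis}

\subsection{On the Disturbance of Type I}

Put $C_1=\|\phh_0-\ph_0\|/\sqrt{\ls}$ and $\Lambda_k=N\log(1+\bar\sigma\kappa k)$.

\begin{proposition}\label{prop:I}
Under Assumptions~\ref{as:A} and~\ref{as:B}, let $\omega_k\equiv0$ and $\lambda_k=\min\{1,\bar\lambda/\|Y_k\|_{\Sigma_k}\}$ with $\bar\lambda>0$. With probability at least $1-\delta$, for all $k$ and $s$,
\[
|\widehat\phi_k(s)-\phi_k(s)|\le\beta_k^\circ\,w_k(s),
\qquad
\beta_k^\circ:=C_1+\bar\lambda B_k+\sqrt{\Lambda_k+2\log(1/\delta)} .
\]
\end{proposition}
\begin{IEEEproof}
See Appendix II-A.
\end{IEEEproof}

\begin{theorem}\label{thm:I}
Run Algorithm~1 under the conditions of Proposition~\ref{prop:I}, with $\beta_k^\circ\le\beta_k\le\beta$ for $k\le K$, and let $\Lambda=\Lambda_{K+1}$. With probability at least $1-\delta$,
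\begin{equation}\label{eq:RI}
R_K\le2\beta\sqrt{2I\bar vK\Lambda}+\frac{4\beta I\Lambda}{\bar\lambda}\sqrt{\bar v/\lv}+(2\Lambda+1)\sqrt{I\bar\alpha}\,\|\ph_0\| .
\end{equation}
In particular, if $\bar\lambda=\sqrt N/B_K$ and $\beta=\Ot(N)$, then
\[
R_K\le\Ot\big(N^2\sqrt K+N^{5/2}B_K\big).
\]
With the same $\bar\lambda$, the choice $\beta_k=\beta_k^\circ$ gives $R_K\le\Ot(N\sqrt{IK}+NIB_K)$.
\end{theorem}
\begin{IEEEproof}
See Appendix II-B.
\end{IEEEproof}

\begin{remark}\label{rem:radius}
This contains Theorem~1 of~\cite{du}. There, $\beta_k$ is required to be at least
\[
\sqrt N(C_1+\bar\lambda B_k)+\sqrt{a\big(N\log(\bar\sigma/\ls+\bar\alpha\bar\sigma k/\lv^2)+2\log(1/\delta)\big)},
\qquad a:=2N\bar v^4\max\{1,1/\lv\},
\]
and is taken to be of this order, which is $\Ot(N)$. Since $a\ge\max\{1,2I\lv\}$ and $a\log(1+x)\ge\log(1+ax)$, this quantity is at least $\beta_k^\circ$. The convention $\bar v\ge1$ excludes no environment. For small noise it enlarges the radius by a constant factor, which~\cite{du} allows. It is imposed because $a$ could otherwise tend to zero with the noise level, while the error measured in widths does not.
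\end{remark}

\subsection{On the Disturbance of Type II}

Here the weights of~\cite{du} are $\lambda_k=\omega_k=\gamma^{-k}$ with $0<\gamma<1$. Write $\beta_k=\gamma^{(1-k)/2}\rho_k$, and put
\[
C_3=\bar\phi/\sqrt{\la},\qquad W_k=\sum_{t<k}\gamma^t,\qquad
\rho_k^\circ=C_1\gamma^{(k-1)/2}+C_3+\sqrt{N\log(1+\kappa W_k)+2\log(K/\delta)} .
\]

\begin{proposition}\label{prop:II}
Under Assumptions~\ref{as:A}--\ref{as:C}, let $\lambda_k=\omega_k=\gamma^{-k}$. With probability at least $1-\delta$, for all $1\le k\le K$, all $s$ and all $\|\bt\|\le C_3$,
\[
\big|\widehat\phi_k(s)-\big(P_k\bt+\mathbf b_k(\bt)\big)(s)\big|\le\gamma^{(1-k)/2}\rho_k^\circ\,w_k(s),
\]
where the bias is $\mathbf b_k(\bt):=P_k\Upsilon_k^{-1}\big(\Sigma_0^{-1}(\ph_0-\bt)+\mathbf m_k(\bt)\big)$.
\end{proposition}
\begin{IEEEproof}
See Appendix II-C.
\end{IEEEproof}

The bias is harmless when the dynamics move and rescale the values of the field without mixing them. Recall that a matrix is \emph{monomial} if every row and every column has exactly one nonzero entry.

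\begin{theorem}\label{thm:II}
Suppose that every $A_k$ is monomial and that $K^{-1/2}\le B_K<K$. Run Algorithm~1 under the conditions of Proposition~\ref{prop:II}, with $\gamma=1-(B_K/K)^{2/3}$ and $\rho_k^\circ\le\rho_k\le\rho=\Ot(N)$. With probability at least $1-\delta$,
\[
\widetilde R_K\le\Ot\big(N^2B_K^{1/3}K^{2/3}\big).
\]
\end{theorem}
\begin{IEEEproof}
See Appendix II-D.
\end{IEEEproof}

\begin{remark}
The range of $B_K$ says that $\gamma>0$ and that $B_K^{1/3}K^{2/3}$ is no smaller than the undisturbed rate $\sqrt K$. The smallest radius allowed in~\cite{du} is
\begin{equation}\label{eq:rhoDu}
\rho_k=\sqrt N\big(C_1\gamma^{(k-1)/2}+C_3\big)
+\sqrt{a\Big(N\log\Big(1+\frac{\bar\alpha}{\lv^{2}}\sum_{t<k}\gamma^{2t}\Big)+2\log\frac1\delta\Big)} .
\end{equation}
Since $\sum_{t<k}\gamma^{2t}\ge W_k/2$, the argument of Remark~\ref{rem:radius} shows that~\eqref{eq:rhoDu} is at least $\rho_k^\circ$ once $\delta$ is replaced by $\delta/K$ in it. This replacement is a union bound over the steps, which~\cite{du} omits; see also~\cite{wu} on time-uniform bounds under discounting.
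\end{remark}

For general dynamics we change the estimator. Let
\[
W=\lceil(K/B_K)^{2/3}\rceil,\quad L=\lceil\log_4W\rceil,\quad
\Lambda=N\log(1+IW/\lv),\quad
\rho=\sqrt{\bar\alpha}\,\bar\phi+\sqrt{\Lambda+2\log\tfrac{(L+1)(K+1)}{\delta}} .
\]

\noindent\textbf{Algorithm 2.} Every $W$ steps, restart copies $j=0,\dots,L$ of~\eqref{eq:filter} from mean $0$ and covariance $\Id/\bar\alpha$, with $\omega_k\equiv0$. At step $k$:
\begin{enumerate}
\item For each site $s$, let its level $\ell=\ell_k(s)$ be the largest $j$ with $w_k^{(j)}(s)\le2^{-j}$. (By Assumption~\ref{as:A}, $j=0$ qualifies.) Set $\mu_k(s)=\widehat\phi_k^{(\ell)}(s)+\rho\,2^{-\ell}$.
\item Move according to~\eqref{eq:move} and collect $\mathbf z_k$.
\item Update copy $j$ with $\lambda_k=1$ if $w_k^{(j)}(s)>2^{-j}$ for some $s\in S_k$, and with $\lambda_k=0$ otherwise.
\end{enumerate}

\begin{theorem}\label{thm:bank}
Under Assumptions~\ref{as:A}--\ref{as:C}, let $K^{-1/2}\le B_K<K$. With probability at least $1-\delta$, Algorithm~2 satisfies
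\[
\widetilde R_K\le\Ot\big(INB_K^{1/3}K^{2/3}\big)\le\Ot\big(N^2B_K^{1/3}K^{2/3}\big).
\]
\end{theorem}
\begin{IEEEproof}
See Appendix II-E.
\end{IEEEproof}

\subsection{Further Discussions}

First, the proof of Theorem~2 in~\cite{du} breaks at step (8.d) of its Lemma~10, which infers $\|\Upsilon^{-1}D\|\le1$ from $0\preceq D\preceq\Upsilon$. The hypothesis bounds the eigenvalues of $\Upsilon^{-1}D$, but not its norm. This is the gap noted for bandits in~\cite{touati,zhao}. The inference is valid for diagonal matrices, and monomial dynamics make every $G_t$ diagonal.

Second, Theorem~\ref{thm:II} covers every time-invariant model $A_k\equiv A$ with nonnegative entries. Indeed, by Assumption~\ref{as:A} some subsequence $A^{k_i}$ has an invertible limit, so $A^{-1}=\lim_iA^{k_{i+1}-k_i-1}$ is also nonnegative. Hence $A$ maps the nonnegative orthant onto itself and permutes its extreme rays, which means that $A$ is monomial.

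\section{A Counterexample}

In this section we show that the monomial condition cannot simply be dropped from Theorem~\ref{thm:II}. Suppose that the model says site~2 leaks slowly into site~1. An agent at site~1 can then infer the value at site~2 from the trend of its own readings, and becomes confident about it without going there. A source now appears at site~2, and the disturbance cancels the additional leak. This costs little, and the agent notices nothing.

Take $N=2$ and one agent that measures only its own site, with $V=\lv=\bar v=1$, $\phh_0=0$ and $\Sigma_0=\mathbf I_2$. Fix $p\ge1$, and for $j\ge3$ let
\[
T_j=\lfloor2^jj^{-p-4}\rfloor,\qquad \epsilon_j=2^{-j}j^{p+2}.
\]
Starting from $\eta_0=0$, let $\eta_k-\eta_{k-1}$ equal $\epsilon_j$ when $2^j-2T_j<k\le2^j$, and $0$ at all other steps. Let $\chi_k=1$ during the \emph{episodes} $2^j-T_j<k\le2^j$, and $\chi_k=0$ otherwise. Define
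\begin{equation}\label{eq:example}
A_k=\begin{pmatrix}1&\eta_k-\eta_{k-1}\\0&1\end{pmatrix},\qquad
\ph_k=\begin{pmatrix}2+\eta_k\\1\end{pmatrix},\qquad
\pht_k=\begin{pmatrix}2+\eta_k\\1+3\chi_k\end{pmatrix}.
\end{equation}

\begin{theorem}\label{thm:counter}
The Type~II environment~\eqref{eq:example} satisfies Assumptions~\ref{as:A}--\ref{as:C} with $B_K=6\log_2(K+2)$. Fix $\delta$, and let $K$ be a sufficiently large power of two. Run Algorithm~1 with $\lambda_k=\omega_k=\gamma^{-k}$, $\gamma=1-(B_K/K)^{2/3}$, and any radii such that
\begin{equation}\label{eq:range}
2\sqrt{\log K}\le\rho_k\le(\log_2K)^p\qquad\text{for }K/2\le k\le K .
\end{equation}
Then $\widetilde R_K\ge\lfloor K/(\log_2K)^{p+4}\rfloor$ with probability at least $1-\delta$.
\end{theorem}
\begin{IEEEproof}
See Appendix II-F.
\end{IEEEproof}

In this environment $a=4$, so the radius~\eqref{eq:rhoDu} has $\rho_k^2=(16/3+o(1))\log K$ for $K/2\le k\le K$. It satisfies~\eqref{eq:range} with $p=1$, and a polylogarithmic enlargement of it is covered by a larger $p$. Theorem~2 of~\cite{du} would give $\widetilde R_K\le\Ot(K^{2/3})$ here, and is therefore false.

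\section{Conclusion}

The regret bound of~\cite{du} for external disturbances follows from one error identity, one martingale and one determinant. The bound for internal disturbances fails for general time-varying dynamics, because the filter can be misled about a site it never visits. It holds for monomial dynamics, and a bank of restarted filters attains it for all admissible dynamics.

\section*{Appendix I: Proof of Lemma~\ref{lem:id}}

Since $\Gamma_k=P_kP_k^\top$, the recursions~\eqref{eq:filter} say that
\begin{align*}
P_{k+1}^\top\Sigma_{k+1}^{-1}P_{k+1}&=P_k^\top\Sigma_k^{-1}P_k+\lambda_kG_k+(\omega_k-\omega_{k-1})\Id,\\
P_{k+1}^\top\Sigma_{k+1}^{-1}\phh_{k+1}&=P_k^\top\Sigma_k^{-1}\phh_k+\lambda_kP_k^\top\mathbf y_k .
\end{align*}
Summing gives $P_k^\top\Sigma_k^{-1}P_k=\Upsilon_k$ and $\Upsilon_kP_k^{-1}\phh_k=\Sigma_0^{-1}\phh_0+\sum_{t<k}\lambda_tP_t^\top\mathbf y_t$. Substitute $\mathbf y_t=Y_t\pht_t+H_t^\top V^{-1}\mathbf n_t$ and subtract $\Upsilon_k\bt$ to obtain~\eqref{eq:id}.

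\section*{Appendix II: Proofs of Main Theorems}

We begin with three elementary facts. First, $w_k(s)=\|P_k^\top\be_s\|_{\Upsilon_k^{-1}}$ by Lemma~\ref{lem:id}, so the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:CS}
|(P_k\Upsilon_k^{-1}\bx)(s)|\le w_k(s)\,\|\bx\|_{\Upsilon_k^{-1}} .
\end{equation}
Second, suppose a function $f$ on the sites satisfies $-b\le\mu_k(s)-f(s)\le2c(s)+b$ for all $s$, where $b\ge0$. Then~\eqref{eq:move} gives, for every feasible $S$,
\begin{equation}\label{eq:opt}
\sum_{s\in S}f(s)\le\sum_{s\in S_k}\mu_k(s)+Ib\le\sum_{s\in S_k}f(s)+2\sum_{s\in S_k}c(s)+2Ib .
\end{equation}
Third, define $u_k\ge0$ and $q_k$ by
\[
u_k^2=\Tr(Y_k\Sigma_k)=\sum_sY_k(s,s)\,w_k(s)^2,\qquad q_k=\lambda_ku_k^2 .
\]
From~\eqref{eq:Y} and $\|Y_k\|_{\Sigma_k}^2\le\Tr(Y_k^2\Sigma_k)$ we get
\begin{equation}\label{eq:u}
\sum_{s\in S_k}w_k(s)\le\sqrt{I\bar v}\;u_k,\qquad \|Y_k\|_{\Sigma_k}\le\sqrt{I/\lv}\;u_k .
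\end{equation}
The next two lemmas are the standard tools of~\cite{abbasi}, written for vector measurements.

\begin{lemma}\label{lem:noise}
Fix $Q\succ0$, and let each $g_t\in[0,1]$ be determined before $\mathbf n_t$ is drawn. Put $J_k=Q+\sum_{t<k}g_tG_t$ and $\bm\xi_k=\sum_{t<k}g_tP_t^\top H_t^\top V^{-1}\mathbf n_t$. With probability at least $1-\delta$, for all $k$,
\[
\|\bm\xi_k\|_{J_k^{-1}}^2\le N\log\Big(1+\kappa\|Q^{-1}\|\sum_{t<k}g_t\Big)+2\log(1/\delta).
\]
\end{lemma}
\begin{IEEEproof}
For fixed $\bx$, the increment of $\bx^\top\bm\xi_k$ at step $t$ is conditionally a centered Gaussian of variance $g_t^2\bx^\top G_t\bx\le g_t\bx^\top G_t\bx$. Hence $\exp(\bx^\top\bm\xi_k-\frac12\bx^\top(J_k-Q)\bx)$ is a nonnegative supermartingale starting at $1$. So is its average over $\bx\sim\mathcal N(0,Q^{-1})$, which on completing the square equals
\[
\det(Q^{-1}J_k)^{-1/2}\exp\big(\tfrac12\|\bm\xi_k\|^2_{J_k^{-1}}\big).
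\]
Such a process ever exceeds $1/\delta$ with probability at most $\delta$ (Ville's inequality). Finally, each eigenvalue of $Q^{-1}J_k$ is at most $1+\kappa\|Q^{-1}\|\sum_{t<k}g_t$.
\end{IEEEproof}

\begin{lemma}\label{lem:pot}
It holds that $\sum_{k=0}^K\min\{1,q_k\}\le2N\log\big(1+\bar\sigma\omega_K+\bar\sigma\kappa\sum_{k=0}^K\lambda_k\big)$.
\end{lemma}
\begin{IEEEproof}
We have $\Upsilon_{k+1}\succeq\Upsilon_k+\lambda_kG_k$ and $\Tr(\Upsilon_k^{-1}G_k)=u_k^2$. Since $\det(\Id+M)\ge1+\Tr M$ for $M\succeq0$, it follows that $\det\Upsilon_{k+1}\ge(1+q_k)\det\Upsilon_k$. By $\min\{1,q\}\le2\log(1+q)$, the sum is at most $2\log\det(\Sigma_0\Upsilon_{K+1})$. Each eigenvalue of $\Sigma_0\Upsilon_{K+1}$ is at most $1+\bar\sigma\omega_K+\bar\sigma\kappa\sum_{k\le K}\lambda_k$.
\end{IEEEproof}

\subsection*{A. Proof of Proposition~\ref{prop:I}}

Take $\bt=\ph_0$ in~\eqref{eq:id}. By~\eqref{eq:CS}, it suffices to bound its three nonzero terms in the norm $\|\cdot\|_{\Upsilon_k^{-1}}$. The first is at most $C_1$, because $\Upsilon_k^{-1}\preceq\Sigma_0$. By Lemma~\ref{lem:noise} with $Q=\Sigma_0^{-1}$ and $g_t=\lambda_t$, the noise term is at most $\sqrt{\Lambda_k+2\log(1/\delta)}$ for all $k$, with probability at least $1-\delta$. For the misfit term, $\Upsilon_k\succeq\Upsilon_t$ and the choice of $\lambda_t$ give
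\[
\|\mathbf m_k(\ph_0)\|_{\Upsilon_k^{-1}}
\le\sum_{t<k}\lambda_t\|Y_t(\pht_t-\ph_t)\|_{\Sigma_t}
\le\bar\lambda\sum_{t<k}\|\pht_t-\ph_t\|\le\bar\lambda B_k .
\]

\subsection*{B. Proof of Theorem~\ref{thm:I}}

If $\lambda_k=1$, then $u_k=\sqrt{q_k}$. Otherwise $q_k=\bar\lambda u_k^2/\|Y_k\|_{\Sigma_k}\ge\bar\lambda\sqrt{\lv/I}\,u_k$ by~\eqref{eq:u}. On the event of Proposition~\ref{prop:I}, we may apply~\eqref{eq:opt} with $f=\phi_k$, $c=\beta_kw_k$ and $b=0$. Together with~\eqref{eq:u}, this yields
\begin{equation}\label{eq:step}
r_k\le2\beta\sqrt{I\bar v}\;u_k\le2\beta\sqrt{I\bar v}\,\Big(\sqrt{q_k}+\frac{\sqrt{I/\lv}}{\bar\lambda}\,q_k\Big).
\end{equation}
By Lemma~\ref{lem:pot}, at most $2\Lambda$ steps have $q_k>1$. For these steps and for $k=0$, use~\eqref{eq:trivial}. The remaining steps have $\sum q_k\le2\Lambda$, and hence $\sum\sqrt{q_k}\le\sqrt{2K\Lambda}$. Summing~\eqref{eq:step} over them proves~\eqref{eq:RI}. The two stated rates follow from $\Lambda=\Ot(N)$, $I\le N$, and $\beta_K^\circ=\Ot(\sqrt N)$ when $\bar\lambda=\sqrt N/B_K$.

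\subsection*{C. Proof of Proposition~\ref{prop:II}}

After $\mathbf b_k(\bt)$ is removed from~\eqref{eq:id}, the terms left in the bracket are $\Sigma_0^{-1}(\phh_0-\ph_0)$, $-\omega_{k-1}\bt$ and $\bm\nu_k$. In the norm $\|\cdot\|_{\Upsilon_k^{-1}}$, the first is at most $C_1$. The second is at most $\gamma^{(1-k)/2}C_3$, because $\Upsilon_k\succeq\gamma^{1-k}\Id$. For the third, fix $k$ and apply Lemma~\ref{lem:noise} at level $\delta/K$, with $Q=\Id+\gamma^{k-1}\Sigma_0^{-1}$ and $g_t=\gamma^{k-1-t}$ for $t<k$. Then $J_k=\gamma^{k-1}\Upsilon_k$ and $\bm\xi_k=\gamma^{k-1}\bm\nu_k$, so
\[
\gamma^{k-1}\|\bm\nu_k\|^2_{\Upsilon_k^{-1}}\le N\log(1+\kappa W_k)+2\log(K/\delta).
\]
A union bound over $k$ and~\eqref{eq:CS} finish the proof.

\subsection*{D. Proof of Theorem~\ref{thm:II}}

Let $W=1/(1-\gamma)\le K$, so that $K/\sqrt W=WB_K=B_K^{1/3}K^{2/3}$. If $W<2$, then~\eqref{eq:trivial} suffices. Otherwise $\log(1/\gamma)\le2/W$, and the right side of Lemma~\ref{lem:pot}, which we call $2\Lambda$ in this proof, is $\Ot(NK/W)$.

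Let $\bt_k=P_k^{-1}\pht_k$, which has norm at most $C_3$, and let $\mathbf b_k=\mathbf b_k(\bt_k)$. Note that $\beta_k\le\rho\sqrt{\lambda_k}$. On the event of Proposition~\ref{prop:II}, \eqref{eq:opt} and~\eqref{eq:u} therefore give $\widetilde r_k\le2\rho\sqrt{I\bar vq_k}+2I\|\mathbf b_k\|$ for $k\ge1$. Summing as in Appendix II-B,
\begin{equation}\label{eq:RII}
\widetilde R_K\le(2\Lambda+1)\sqrt I\,\bar\phi+2\rho\sqrt{2I\bar vK\Lambda}+2I\sum_{k=1}^K\|\mathbf b_k\| .
\end{equation}
The first two terms are $\Ot(N^2K/\sqrt W)$.

For the last term, let $D_j=\sum_{t\le j}\lambda_tG_t$. Since $\bt_{j+1}-\bt_j=P_{j+1}^{-1}\bd_j$, exchanging the order of summation gives
\[
\mathbf b_k=-P_k\sum_{j<k}M_{kj}P_{j+1}^{-1}\bd_j,\qquad M_{kj}:=\Upsilon_k^{-1}(\Sigma_0^{-1}+D_j).
\]
We have two bounds,
\[
\|M_{kj}\|\le1+2/\ls\qquad\text{and}\qquad\|M_{kj}\|\le(1/\ls+\kappa W)\,\gamma^{k-1-j}.
\]
The second follows from $\Upsilon_k\succeq\gamma^{1-k}\Id$ and $\|D_j\|\le\kappa W\gamma^{-j}$. For the first, the monomial condition makes $D_j$ and $D:=\Upsilon_k-\Sigma_0^{-1}$ diagonal, with $0\preceq D_j\preceq D$. Thus $\|\Upsilon_k^{-1}D_j\|\le\|\Upsilon_k^{-1}D\|=\|\Id-\Upsilon_k^{-1}\Sigma_0^{-1}\|$, and $\|\Upsilon_k^{-1}\Sigma_0^{-1}\|\le1/\ls$.

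For fixed $j$, use the first bound for the first $\lceil W\log(1+1/\ls+\kappa W)\rceil$ values of $k>j$, and the second afterwards. This gives $\sum_{k>j}\|M_{kj}\|=\Ot(W)$. Hence $\sum_k\|\mathbf b_k\|=\Ot(WB_K)$, and~\eqref{eq:RII} proves the theorem.

\subsection*{E. Proof of Theorem~\ref{thm:bank}}

Consider one block of at most $W$ steps, and count time from its start; Assumption~\ref{as:A} is unaffected by this shift. Let $\varepsilon=\sqrt{\bar\alpha}\sum\|\bd_t\|$, summed over the block. Then $\mathbf d_t:=\pht_t-P_t\pht_0$ has norm at most $\varepsilon$ throughout the block.

Suppose that copy $j$ uses $n_j$ measurements. Each of them has $q_k\ge4^{-j}/\bar v$ by~\eqref{eq:Y}, so Lemma~\ref{lem:pot} gives $n_j\le2\bar v\Lambda4^j$. For every $\bx$, the Cauchy--Schwarz inequality gives $\bx^\top\mathbf m_k(\pht_0)\le\|\bx\|_{\Upsilon_k}(\sum_{t<k}\lambda_t\|\mathbf d_t\|_{Y_t}^2)^{1/2}$. Hence, for copy $j$,
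\[
\|\mathbf m_k(\pht_0)\|_{\Upsilon_k^{-1}}\le\varepsilon\sqrt{n_jI/\lv}\le2^j\varepsilon\sqrt{2I\Lambda\bar v/\lv}.
\]
The other terms of~\eqref{eq:id}, with $\bt=\pht_0$, have total norm at most $\rho$. By Lemma~\ref{lem:noise} and a union bound, this holds for all copies and blocks with probability at least $1-\delta$. So~\eqref{eq:CS} gives, at level $\ell=\ell_k(s)$,
\[
|\widehat\phi_k^{(\ell)}(s)-\widetilde\phi_k(s)|\le\rho\,2^{-\ell}+b,
\qquad b:=\varepsilon\big(1+\sqrt{2I\Lambda\bar v/\lv}\big).
\]
If an occupied site has level $j-1<L$, then copy $j$ uses the measurement of that step. Also $n_j\le\sqrt{n_jW}\le2^j\sqrt{2\bar v\Lambda W}$. By~\eqref{eq:opt}, the regret of the block is at most
\[
2\rho I\Big(W2^{-L}+\sum_{j=1}^L2^{1-j}n_j\Big)+2IWb=\Ot\big(IN\sqrt W+I^{3/2}\sqrt N\,W\varepsilon\big).
\]
There are $\mathcal O(K/W)$ blocks, and their values of $\varepsilon$ add up to at most $\sqrt{\bar\alpha}B_K$. As $I\le N$, the total is $\Ot\big(IN(K/\sqrt W+WB_K)\big)$, which is the claim.

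\subsection*{F. Proof of Theorem~\ref{thm:counter}}

\emph{The assumptions.} We have $0\le\eta_k\le\sum_{j\ge3}2/j^2<1$. Every $A[k:t]$ is thus a shear with off-diagonal entry in $[0,1]$, and we may take $\la=1/3$, $\bar\alpha=3$ and $\bar\phi=5$. The disturbance is
\[
\bd_k=3(\chi_{k+1}-\chi_k)\,\be_2-3\chi_k(\eta_{k+1}-\eta_k)\,\be_1 .
\]
Its first part costs $6$ per episode, and its second part costs at most $3$ in total. At most $\max\{0,\log_2(K+1)-1\}$ episodes begin by step $K+1$, which gives the stated $B_K$.

Now let $K=2^j$, $W=1/(1-\gamma)=(K/B_K)^{2/3}$ and $n=\lfloor W\rfloor$. For large $j$ we have $6\le n\le T_j$ and $\epsilon_jn\le1$, while $\epsilon_j^2n^3$ is of order $j^{2p+2}$. Below, $k$ is a step of the episode $K-T_j<k\le K$, and all estimates are uniform in $k$.

\emph{The width at site 2 is small, wherever the agent has been.} Let $J=\gamma^{k-1}\Upsilon_k$ and $\bx=(x,1)^\top$. Then $\bx^\top G_t\bx$ equals $(x+\eta_t)^2$ if the agent is at site~1 at step $t$, and equals $1$ otherwise. For $k-n\le t<k$, the numbers $\eta_t$ are spaced $\epsilon_j$ apart, and $\gamma^{k-1-t}\ge1/4$. At least $n/2-1\ge n/3$ of these steps have $|x+\eta_t|\ge\epsilon_jn/4$. Hence $\bx^\top J\bx\ge\epsilon_j^2n^3/192$ for every $x$. Since $P_k^\top\be_2=\be_2$,
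\begin{equation}\label{eq:small}
\beta_k^2w_k(2)^2=\rho_k^2\,\be_2^\top J^{-1}\be_2=\frac{\rho_k^2}{\min_x\bx^\top J\bx}\le\frac{192\,j^{2p}}{\epsilon_j^2n^3}=o(1).
\end{equation}

\emph{The agent stays at site 1.} We have $(\rho_k^\circ)^2=(10/3+o(1))\log K$, so $\rho_k\ge\rho_k^\circ$ by~\eqref{eq:range}. Work on the event of Proposition~\ref{prop:II}, and take $\bt=\ph_0$, so that $P_k\bt=\ph_k$. Assume inductively that the agent has not visited site~2 in the current episode before step $k$. The vector $\mathbf m_k(\ph_0)$ is the sum of $3\lambda_t\be_2$ over the visits to site~2 made during episodes. All of these have $t\le K/2$, and so $k-1-t\ge K/4$. Since $\Upsilon_k\succeq\gamma^{1-k}\mathbf I_2$,
\[
\|\mathbf b_k(\ph_0)\|\le3\sqrt3\,W\gamma^{K/4}\le3\sqrt3\,We^{-K/(4W)}=o(1).
\]
Proposition~\ref{prop:II} and~\eqref{eq:small} now give
\[
\mu_k(1)\ge\phi_k(1)-o(1)\ge2-o(1),\qquad
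\mu_k(2)\le\phi_k(2)+2\beta_kw_k(2)+o(1)=1+o(1).
\]
For large $j$ the agent therefore chooses site~1, which completes the induction. During the episode, site~2 has value $4$ and site~1 has value at most $3$. The regret of every other step is nonnegative, so $\widetilde R_K\ge T_j$.

\begin{thebibliography}{99}

\bibitem{rolf}
E.~Rolf, D.~Fridovich-Keil, M.~Simchowitz, B.~Recht, and C.~Tomlin.
A successive-elimination approach to adaptive robotic source seeking.
\emph{IEEE Transactions on Robotics}, 37(1):34--47, 2020.

\bibitem{duTAC}
B.~Du, K.~Qian, C.~Claudel, and D.~Sun.
Multiagent online source seeking using bandit algorithm.
\emph{IEEE Transactions on Automatic Control}, pages 3147--3154, 2023.

\bibitem{du}
B.~Du, K.~Qian, C.~Claudel, and D.~Sun.
Learning to seek: Multi-agent online source seeking against non-stochastic disturbances.
arXiv:2305.00154, 2023.

\bibitem{abbasi}
Y.~Abbasi-Yadkori, D.~P\'al, and C.~Szepesv\'ari.
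Improved algorithms for linear stochastic bandits.
In \emph{Advances in Neural Information Processing Systems}, 2011.

\bibitem{he}
J.~He, D.~Zhou, T.~Zhang, and Q.~Gu.
Nearly optimal algorithms for linear contextual bandits with adversarial corruptions.
In \emph{Advances in Neural Information Processing Systems}, 2022.

\bibitem{russac}
Y.~Russac, C.~Vernade, and O.~Capp\'e.
Weighted linear bandits for non-stationary environments.
In \emph{Advances in Neural Information Processing Systems}, 2019.

\bibitem{touati}
A.~Touati and P.~Vincent.
Efficient learning in non-stationary linear Markov decision processes.
arXiv:2010.12870, 2020.

\bibitem{zhao}
P.~Zhao, L.~Zhang, Y.~Jiang, and Z.-H.~Zhou.
A simple approach for non-stationary linear bandits.
arXiv:2103.05324, 2021 (corrected version of the AISTATS 2020 paper).

\bibitem{wang}
J.~Wang, P.~Zhao, and Z.-H.~Zhou.
Revisiting weighted strategy for non-stationary parametric bandits and MDPs.
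arXiv:2601.01069, 2026.

\bibitem{cheung}
W.~C.~Cheung, D.~Simchi-Levi, and R.~Zhu.
Hedging the drift: Learning to optimize under nonstationarity.
\emph{Management Science}, 2022.

\bibitem{lattimore}
T.~Lattimore, C.~Szepesv\'ari, and G.~Weisz.
Learning with good feature representations in bandits and in RL with a generative model.
In \emph{International Conference on Machine Learning}, 2020.

\bibitem{auer}
P.~Auer.
Using confidence bounds for exploitation-exploration trade-offs.
\emph{Journal of Machine Learning Research}, 3:397--422, 2002.

\bibitem{takemura}
K.~Takemura et al.
A parameter-free algorithm for misspecified linear contextual bandits.
In \emph{International Conference on Artificial Intelligence and Statistics}, 2021.

\bibitem{hu}
Z.~Hu, Y.~Yao, J.~Zhang, and Z.~Zhou.
Dynamic regret for non-stationary linear bandits via misspecification reductions.
arXiv:2607.02891, 2026.

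\bibitem{wu}
Y.-S.~Wu.
Time-uniform self-normalized concentration for discounted least squares: Limits and corrections.
arXiv:2608.19643, 2026.

\end{thebibliography}
\end{document}
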